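# Sliced-Wasserstein on Symmetric Positive Definite Matrices without Fourier Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions of covariance matrices can be compared with the sliced discrepancy SPDSW of Bonet et al. (2023). Their main theoretical result states that SPDSW is a distance, that it induces the Wasserstein topology, and that it is Hölder equivalent to the Wasserstein distance on balls. We give a short proof of all three assertions from a single estimate. It rests on the fact that a sum of independent Gaussian variables is Gaussian, and it uses neither the Fourier transform nor Radon inversion. For $d\times d$ matrices, it gives the exponent $2/(d(d+1))$ in place of $2/(d(d+1)+2)$. It covers both the uniform law on directions and the law sampled by the original algorithm, which turn out to be different.

## 1. Introduction

Multichannel recordings of brain activity are often summarized by covariance matrices, and these are best processed with the geometry of symmetric positive definite (SPD) matrices (Barachant et al., 2013). A recording cut into short windows gives a probability distribution of such matrices. To compare these distributions, Bonet et al. (2023) adapted the Sliced-Wasserstein distance (SW) of Rabin et al. (2011) to the Log-Euclidean metric. Their Theorems 2.6–2.8 justify using the resulting discrepancy, SPDSW, in place of the Wasserstein distance.

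The difficulty in these theorems is to recover a measure from its projections, and the original proof meets it three times. Separation of measures comes from the injectivity of the Fourier transform. Weak convergence comes from characteristic functions and subsequences, following Nadjahi et al. (2020). The Hölder bound is imported from Bonnotte (2013, Lemma 5.1.4), who bounds $W_1$ by a multiple of $\mathrm{SW}_1^{1/(N+1)}$ on a ball of $\mathbb R^N$.

The Euclidean theory has since been sharpened. Bobkov & Götze (2024) treated the max-sliced distance with Plancherel's theorem. Carlier et al. (2025) obtained the optimal exponent $1/N$ by Radon inversion, Letrouit & Mérigot (2026) extended that approach to measures with bounded moments, and Zighem (2026) found the optimal exponents for all orders. All these proofs use harmonic analysis. For the qualitative statement that projections determine a measure, Walther (1997) and Lyons & Zumbrun (2018) gave proofs without Fourier transforms. Our argument is a quantitative relative of Walther's.

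**Contributions.** We prove Theorems 2.6–2.8 of Bonet et al. (2023) without using any earlier result on sliced distances or on projections of measures.

- We write a mollifier as the average of one explicit integrable function of a Gaussian projection.
- We deduce one estimate on test functions, which gives separation, weak convergence and the Hölder bound.
- We show that the two laws on directions used by Bonet et al. (2023) differ, and we prove the theorem for both.

## 2. Sliced-Wasserstein on vectors and on SPD matrices

This section fixes the notation and states the results. Appendix A contains all the proofs.

### 2.1. The Euclidean estimate

For $p\ge1$, let $\mathcal P_p(\mathbb R^N)$ be the set of probability measures with a finite moment of order $p$. Write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, write $\sigma$ for the uniform law on $S^{N-1}$, and put $\pi^u(x)=\langle u,x\rangle$. Then

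$$
W_p^p(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^p\,\mathrm d\gamma(x,y),
\qquad
\mathrm{SW}_p^p(\mu,\nu)=\int W_p^p(\pi^u_\#\mu,\pi^u_\#\nu)\,\mathrm d\sigma(u).
$$

A sequence *converges weakly in $\mathcal P_p$* if it converges against bounded continuous functions and its moments of order $p$ converge to that of the limit (Villani, 2009, Definition 6.8). We use three textbook facts.

- **(F1)** $W_p$ is a finite distance on $\mathcal P_p(\mathbb R^N)$, and it metrizes weak convergence in $\mathcal P_p$ (Villani, 2009, Theorem 6.9).
- **(F2)** On $\mathcal P_1(\mathbb R^N)$, $W_1(\mu,\nu)$ is the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz functions $f$ (Villani, 2009, Remark 6.5).
- **(F3)** An $L$-Lipschitz map multiplies the Hausdorff measure $\mathcal H^n$ of a set by at most $L^n$. On an $n$-dimensional submanifold of a Euclidean space, $\mathcal H^n$ is the Riemannian volume (Evans & Gariepy, 1992, Sections 2.4 and 3.3).

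Let $G$ be a standard Gaussian vector in $\mathbb R^N$. The proof starts from the following mollifier.

**Lemma 2.1.** *There is a bounded, continuous and integrable function $k:\mathbb R\to\mathbb R$ such that $K(z)=\mathbb E\,k(\langle G,z\rangle)$ is a probability density on $\mathbb R^N$ with a finite first moment.*

Smoothing by $K$ turns a test function into an average of functions of one coordinate. Each of these is controlled by a one-dimensional Wasserstein distance, which gives our main estimate.

**Proposition 2.2.** *Let $N\ge2$, and let $f$ be a 1-Lipschitz function on $\mathbb R^N$ that vanishes outside a ball of radius $r$. For all $\mu,\nu\in\mathcal P_1(\mathbb R^N)$,*

$$
\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le M_N\,r^{1-1/N}\,\mathrm{SW}_1(\mu,\nu)^{1/N},
\tag{1}
$$

*where $M_N$ depends only on $N$.*

The measures in (1) need not have compact support. This is why the estimate also yields the topological statements.

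### 2.2. The Log-Euclidean setting

From now on $N=d(d+1)/2$. We identify the space $S_d(\mathbb R)$ of symmetric matrices, with the Frobenius inner product, with the Euclidean space $\mathbb R^N$. On the set $S_d^{++}(\mathbb R)$ of SPD matrices, the Log-Euclidean distance is $d_{LE}(X,Y)=\|\log X-\log Y\|_F$ (Arsigny et al., 2006). Thus $\log$ is an isometry from $S_d^{++}(\mathbb R)$ onto $\mathbb R^N$.

On $S_d^{++}(\mathbb R)$, we define $\mathcal P_p$, $W_p$ and the closed ball $B(I,R)$ using $d_{LE}$. For a symmetric matrix $A$ of unit norm, the coordinate along the geodesic $t\mapsto\exp(tA)$ is $t^A(X)=\mathrm{Tr}(A\log X)=\pi^A(\log X)$.

### 2.3. Two constructions of SPDSW

There are two natural laws for the direction $A$.

- The uniform law $\sigma$ on the unit sphere of $S_d(\mathbb R)$.
- The law $\lambda_S$ of $P\,\mathrm{diag}(\theta)P^T$. Here $P$ has the Haar law $\lambda_O$ on the orthogonal group $\mathcal O_d$, and $\theta$ is independent of $P$ with the uniform law $\lambda$ on $S^{d-1}$.

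Bonet et al. (2023) define SPDSW with the first law and compute it with the second. Their Lemma 2.4 identifies the two. However, they differ for every $d\ge2$, since

$$
\int(\mathrm{Tr}A)^2\,\mathrm d\sigma=\frac{\|I\|_F^2}{N}=\frac2{d+1},
\qquad
\int(\mathrm{Tr}A)^2\,\mathrm d\lambda_S=\int\Big(\sum_i\theta_i\Big)^2\mathrm d\lambda=1 .
$$

We therefore treat both.

**Definition 2.3.** Fix $\rho\in\{\sigma,\lambda_S\}$. For $p\ge1$ and $\mu,\nu\in\mathcal P_p(S_d^{++}(\mathbb R))$, set

$$
\mathrm{SPDSW}_p^p(\mu,\nu)=\int W_p^p(t^A_\#\mu,t^A_\#\nu)\,\mathrm d\rho(A).
$$

The choice of $\rho$ enters only through the next lemma. Let $c_{d,p}^p=\frac1d\int\|\theta\|_p^p\,\mathrm d\lambda=\int|\theta_1|^p\,\mathrm d\lambda$, so that $0<c_{d,p}\le1$.

**Lemma 2.4.** *Let $d\ge2$. There is a constant $\kappa_d\ge1$ such that, for all $p\ge1$ and $\mu,\nu\in\mathcal P_p(S_d^{++}(\mathbb R))$,*

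$$
\kappa_d^{-1}\,\mathrm{SW}_p(\log_\#\mu,\log_\#\nu)\le\mathrm{SPDSW}_p(\mu,\nu)\le c_{d,p}\,W_p(\mu,\nu).
\tag{2}
$$

### 2.4. Topological properties of SPDSW

**Theorem 2.5.** *Let $d\ge1$, $p\ge1$ and $\rho\in\{\sigma,\lambda_S\}$. On $\mathcal P_p(S_d^{++}(\mathbb R))$, the following hold.*

1. *$\mathrm{SPDSW}_p$ is a finite distance.*
2. *$\mathrm{SPDSW}_p(\mu_n,\mu)\to0$ if and only if $\mu_n$ converges weakly to $\mu$ in $\mathcal P_p$.*
3. *We have $\mathrm{SPDSW}_p^p\le c_{d,p}^pW_p^p$. Conversely, there is a constant $C_d$ such that, for all $R>0$, all $\mu,\nu$ supported in $B(I,R)$ and all $0<\alpha\le\frac2{d(d+1)}$,*

$$
W_p^p(\mu,\nu)\le C_d\,(2R)^{p-\alpha}\,\mathrm{SPDSW}_p(\mu,\nu)^{\alpha}.
\tag{3}
$$

Parts 1 and 2 are Theorems 2.6 and 2.7 of Bonet et al. (2023). Part 3 with $\alpha=\frac{2}{d(d+1)+2}$ is their Theorem 2.8.

**Moments.** Weak convergence in part 2 must include the moment condition. Indeed, $(1-n^{-p})\delta_I+n^{-p}\delta_{\exp(nI)}$ converges to $\delta_I$ against bounded continuous functions, while its $\mathrm{SPDSW}_p$ distance to $\delta_I$ is a positive constant.

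**Sampling.** Bonet et al. (2023) ask whether their bounds remain true for the cheaper direction $(Z+Z^T)/\|Z+Z^T\|_F$, where $Z$ has independent standard normal entries. The matrix $(Z+Z^T)/2$ is the orthogonal projection of $Z$ onto $S_d(\mathbb R)$, so it is a standard Gaussian vector of that space. This direction therefore has law $\sigma$, and the bounds hold. For uniform directions, see also the reduction to Euclidean results in Bonet et al. (2024).

## 3. From Inversion Formulas to Gaussian Averages

**Earlier proofs.** The table lists the tools used to recover a measure from its projections in the comparison with $W_1$ on a ball.

| Proof | Tools | Exponent |
|---|---|---|
| Bonnotte (2013), cited by Bonet et al. (2023) | Fourier inversion | $1/(N+1)$ |
| Bobkov & Götze (2024) | Plancherel's theorem for the test function, the mollifier and the smoothed measures | $2/(N+2)$, for the larger max-sliced distance |
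| Carlier et al. (2025) | Radon inversion | $1/N$ |
| Zighem (2026) | Fourier inversion in polar coordinates, the Fourier slice identity and Plancherel's theorem | $1/N$ |
| This paper | The density of a sum of two independent real Gaussian variables | $1/N$ |

The closest quantitative argument is the uniform bound in Zighem (2026, Lemma 3.4). It also writes a smoothed test function as an average of functions of one coordinate. It bounds their Lipschitz constants by the $L^1$ norm of a one-dimensional kernel times the cross-section of a ball, and we use the same bound. There the mollifier is chosen first, so the kernel must be found by Fourier inversion and then shown to be integrable.

We choose the kernel first. It is a derivative of the Gaussian density, so it is plainly integrable. Using Gaussian vectors in place of unit vectors then makes the mollifier explicit, and nothing has to be inverted. The resulting estimate also replaces the two other Fourier arguments in Bonet et al. (2023).

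**Borrowed ideas.** Building an approximate identity from Gaussian projections is the idea of Walther (1997), who works with half-spaces; see also Pollard (2002, Chapter 8). Smoothing through one-dimensional kernels is the principle of filtered back-projection (Natterer, 1986). The value at $t=0$ of identity (4) below appears in Delbridge et al. (2020). Truncating and smoothing a Lipschitz test function is standard, as in Bobkov & Götze (2024). The upper bound in (2) follows the coupling argument of Bonnotte (2013) and Bonet et al. (2023).

The exponent $1/N$ is due to Carlier et al. (2025), and better Euclidean exponents are known for $p>1$ (Zighem, 2026). Our contribution is the short route through Lemma 2.1.

## 4. Conclusion

The metric, topological and Hölder properties of SPDSW all follow from one estimate on compactly supported test functions, and that estimate follows from differentiating a Gaussian density. Matrices enter only through the isometry $\log$ and the law of the directions. With uniform directions, the proof applies unchanged to any metric pulled back from a Euclidean space by a bijection.

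## A. Proofs

**Lemma 2.1.** *For some bounded, continuous and integrable $k$, the function $K(z)=\mathbb E\,k(\langle G,z\rangle)$ is a probability density with a finite first moment.*

*Proof.* Let $\xi$ be a standard normal variable independent of $G$, and let $\varphi$ be its density. The variable $\xi-\langle G,z\rangle$ is centered normal with variance $s^2=1+|z|^2$. Computing its density by conditioning on $G$ gives

$$
\mathbb E\,\varphi\big(t+\langle G,z\rangle\big)=s^{-1}\varphi(t/s),\qquad t\in\mathbb R.
\tag{4}
$$

Every derivative of $\varphi$ is bounded and integrable. In particular, we may differentiate (4) $2N$ times at $t=0$:

$$
\mathbb E\,\varphi^{(2N)}(\langle G,z\rangle)=\varphi^{(2N)}(0)\,(1+|z|^2)^{-N-1/2}.
$$

The power series of $\varphi$ shows that $\varphi^{(2N)}(0)\ne0$. The function $(1+|z|^2)^{-N-1/2}$ is positive, and its product with $1+|z|$ is integrable on $\mathbb R^N$. So a constant multiple of $\varphi^{(2N)}$ serves as $k$. ∎

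**Proposition 2.2.** *For $N\ge2$, estimate (1) holds for every 1-Lipschitz $f$ that vanishes outside a ball of radius $r$.*

*Proof.* Fix $\varepsilon>0$. For $g,x\in\mathbb R^N$, put

$$
f_g(x)=\int f(x+\varepsilon z)\,k(\langle g,z\rangle)\,\mathrm dz .
$$

Since $k$ is bounded and $f$ is integrable, Fubini's theorem applies throughout. We have $\mathbb Ef_G(x)=\int f(x+\varepsilon z)K(z)\,\mathrm dz$. Hence, with $m=\int|z|K(z)\,\mathrm dz$,

$$
|f(x)-\mathbb Ef_G(x)|\le m\varepsilon\qquad\text{for all }x.
\tag{5}
$$

Now fix $g\neq0$ and let $u=g/|g|$. If $v\perp g$, the substitution $z\mapsto z-v/\varepsilon$ shows that $f_g(x+v)=f_g(x)$. So $f_g=h\circ\pi^u$, where $h(t)=f_g(tu)$.

The function $z\mapsto f(x+\varepsilon z)-f(y+\varepsilon z)$ is bounded in absolute value by $|x-y|$, and it vanishes outside two balls of radius $r/\varepsilon$. Enclose each ball in a cube of side $2r/\varepsilon$ with one edge parallel to $g$. The integral of $|k(\langle g,z\rangle)|$ over such a cube is at most $(2r/\varepsilon)^{N-1}\|k\|_{L^1}/|g|$. Thus $f_g$, and with it $h$, is Lipschitz with constant

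$$
L_g=2\,(2r/\varepsilon)^{N-1}\,\|k\|_{L^1}/|g| .
$$

Integrating $|h(t)-h(t')|\le L_g|t-t'|$ against couplings of the projected measures gives

$$
\Big|\int f_g\,\mathrm d(\mu-\nu)\Big|\le L_g\,W_1(\pi^u_\#\mu,\pi^u_\#\nu).
\tag{6}
$$

The direction $G/|G|$ has law $\sigma$ and is independent of $|G|$. Also $\mathbb E|G|^{-1}<\infty$, because $N\ge2$. Take $g=G$ in (6), average, and use (5):

$$
\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le2m\varepsilon+b\,(r/\varepsilon)^{N-1}\,\mathrm{SW}_1(\mu,\nu),
\qquad b=2^N\|k\|_{L^1}\,\mathbb E|G|^{-1}.
$$

If $\mathrm{SW}_1(\mu,\nu)=0$, let $\varepsilon\to0$. Otherwise take $\varepsilon=r^{1-1/N}\mathrm{SW}_1(\mu,\nu)^{1/N}$. This proves (1) with $M_N=2m+b$. ∎

**Notation.** In the remaining proofs we identify each measure on $S_d^{++}(\mathbb R)$ with its image under the isometry $\log$. This preserves $W_p$ and weak convergence in $\mathcal P_p$. It turns $t^A$ into $\pi^A$ and $B(I,R)$ into $\{|x|\le R\}$.

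**Lemma 2.4.** *For $d\ge2$, we have $\kappa_d^{-1}\mathrm{SW}_p\le\mathrm{SPDSW}_p\le c_{d,p}W_p$.*

*Proof.* For the lower bound, it suffices to find $\kappa_d\ge1$ such that $\sigma\le\kappa_d\lambda_S$. Consider the map $\Psi(P,\theta)=P\,\mathrm{diag}(\theta)P^T$ from $\mathcal O_d\times S^{d-1}$ to $S^{N-1}$. It is onto by the spectral theorem, and it is Lipschitz because it is a polynomial map on a compact set.

Both manifolds have dimension $\frac{d(d-1)}2+d-1=N-1$. By invariance, their normalized volumes are $\lambda_O\otimes\lambda$ and $\sigma$. Every Borel set $V\subset S^{N-1}$ equals $\Psi(\Psi^{-1}V)$, so (F3) gives a constant $\kappa_d\ge1$, independent of $V$, with

$$
\sigma(V)\le\kappa_d\,(\lambda_O\otimes\lambda)(\Psi^{-1}V)=\kappa_d\,\lambda_S(V).
$$

For the upper bound, project any $\gamma\in\Pi(\mu,\nu)$ in each direction:

$$
\mathrm{SPDSW}_p^p(\mu,\nu)\le\iint|\langle A,x-y\rangle|^p\,\mathrm d\rho(A)\,\mathrm d\gamma(x,y).
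$$

It remains to check that $\int|\langle A,S\rangle|^p\,\mathrm d\rho(A)\le c_{d,p}^p|S|^p$ for every $S\in S_d(\mathbb R)$. By rotation invariance, a uniform vector $U$ on $S^{n-1}$ satisfies

$$
\mathbb E|\langle U,v\rangle|^p=c_{n,p}^p\,|v|^p,\qquad v\in\mathbb R^n.
\tag{7}
$$

If $\rho=\lambda_S$, write $\langle A,S\rangle=\langle\theta,v\rangle$, where $v$ is the diagonal of $P^TSP$. Then $|v|\le|S|$, and we apply (7) with $n=d$, conditionally on $P$.

If $\rho=\sigma$, apply (7) with $n=N$. We have $c_{N,p}\le c_{d,p}$, because $c_{n,p}^p=\mathbb E\big[|G_1|^p(G_1^2+\dots+G_n^2)^{-p/2}\big]$ decreases with $n$. ∎

**Theorem 2.5.** *$\mathrm{SPDSW}_p$ is a finite distance, it metrizes weak convergence in $\mathcal P_p$, and it satisfies $\mathrm{SPDSW}_p\le c_{d,p}W_p$ and (3).*

*Proof.* If $d=1$, then $\mathrm{SPDSW}_p=W_p$ and $c_{1,p}=1$. All the claims then follow from (F1) and from $W_p\le2R$ on $B(I,R)$.

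Let $d\ge2$. Jensen's inequality and (2) give $\mathrm{SW}_1\le\mathrm{SW}_p\le\kappa_d\,\mathrm{SPDSW}_p$. So, for $f$ as in Proposition 2.2 and $C_d=M_N\kappa_d^{1/N}$,

$$
\Big|\int f\,\mathrm d(\mu-\nu)\Big|\le C_d\,r^{1-1/N}\,\mathrm{SPDSW}_p(\mu,\nu)^{1/N}.
\tag{8}
$$

*Part 1.* Finiteness follows from (2). Symmetry and $\mathrm{SPDSW}_p(\mu,\mu)=0$ are clear. The triangle inequality follows from that of $W_p$ on $\mathbb R$ and Minkowski's inequality in $L^p(\rho)$. If $\mathrm{SPDSW}_p(\mu,\nu)=0$, then by (8) the two measures agree on all compactly supported Lipschitz functions, so $\mu=\nu$.

*Part 2.* If $\mu_n\to\mu$ weakly in $\mathcal P_p$, then $\mathrm{SPDSW}_p(\mu_n,\mu)\to0$ by (F1) and (2).

Conversely, suppose that $\mathrm{SPDSW}_p(\mu_n,\mu)\to0$. By (8), $\int f\,\mathrm d\mu_n\to\int f\,\mathrm d\mu$ for every compactly supported Lipschitz $f$. Since $\mu_n$ and $\mu$ are probability measures, the convergence extends to all bounded continuous $f$.

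For the moments, (7) gives $\mathrm{SW}_p^p(\eta,\delta_0)=c_{N,p}^p\int|x|^p\,\mathrm d\eta$ for every $\eta\in\mathcal P_p$. By the triangle inequality for $\mathrm{SW}_p$, which is part 1 with $\rho=\sigma$,

$$
|\mathrm{SW}_p(\mu_n,\delta_0)-\mathrm{SW}_p(\mu,\delta_0)|\le\mathrm{SW}_p(\mu_n,\mu)\le\kappa_d\,\mathrm{SPDSW}_p(\mu_n,\mu)\to0 .
$$

Hence the moments of order $p$ converge.

*Part 3.* The first inequality is in (2). Let $\mu,\nu$ be supported in $\{|x|\le R\}$, and let $f$ be 1-Lipschitz with $f(0)=0$. Put $w(x)=(2R-|x|)_+$. The function $\max(-w,\min(f,w))$ is 1-Lipschitz and vanishes for $|x|\ge2R$. It equals $f$ for $|x|\le R$, because $|f|\le R\le w$ there. Apply (8) to it with $r=2R$, and take the supremum over $f$ using (F2):

$$
W_1(\mu,\nu)\le C_d\,(2R)^{1-1/N}\,\mathrm{SPDSW}_p(\mu,\nu)^{1/N}.
$$

On the ball, $|x-y|^p\le(2R)^{p-1}|x-y|$. Therefore

$$
W_p^p(\mu,\nu)\le(2R)^{p-1}W_1(\mu,\nu)\le C_d\,(2R)^p\left(\frac{\mathrm{SPDSW}_p(\mu,\nu)}{2R}\right)^{1/N}.
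$$

The ratio in parentheses is at most $1$ by (2). So the exponent $1/N=\frac{2}{d(d+1)}$ may be replaced by any $\alpha\in(0,1/N]$, which proves (3). ∎
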